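\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{assumption}{\textbf{Assumption}}

\def\E{\bm{\mathcal{E}}}
\def\I{\bm{\mathcal{I}}}
\def\L{\bm{\mathcal{L}}}
\def\M{\bm{\mathfrak{M}}}
\def\R{\bm{\mathcal{R}}}
\def\W{\bm{\mathcal{W}}}
\def\X{\bm{\mathcal{X}}}
\def\Y{\bm{\mathcal{Y}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for Low-Tubal-Rank Tensor Estimation via
Alternating Preconditioned Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating Preconditioned Gradient Descent (APGD) estimates a tensor of low
tubal-rank from an upper bound on that rank. Liu, Han, Tang, Fan and Wang
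state that it converges linearly from any point of an explicit ball, provided
that the loss is restricted $L$-smooth and restricted $\mu$-strongly convex. We
give a one-page proof that every iteration started in this ball contracts the
loss, for their whole range of step sizes and damping parameters, with a rate
of order $\mu/L$ in place of $(\mu/L)^2$. Their theorem follows, with one
misprinted constant corrected, whenever $L/\mu$ is at most the condition number
$\kappa$ of the target. For larger $L/\mu$ it follows once $\kappa$ is replaced
by $L/\mu$ in the radius. Some change of this kind is unavoidable: for every
$\kappa$ and all large $L/\mu$, we construct an instance that meets all the
original hypotheses and on which APGD does not converge to the target. Their
guarantees for tensor factorization and tensor recovery are obtained in full.
\end{abstract}

\begin{IEEEkeywords}
low-tubal-rank tensor estimation, over-parameterization, preconditioning,
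alternating updates, linear convergence.
\end{IEEEkeywords}

\section{Introduction}

Many estimation tasks ask for a tensor
$\X_\star\in\mathbb{R}^{n_1\times n_2\times n_3}$ of small tubal-rank $r_\star$
that minimizes a loss $f$. An inexpensive approach is to fix $r\ge r_\star$ and
solve
\begin{equation*}
\min_{\L\in\mathbb{R}^{n_1\times r\times n_3},\
\R\in\mathbb{R}^{n_2\times r\times n_3}} f(\L*\R^\top),
\end{equation*}
where $*$ is the t-product \cite{kilmer}. If some Fourier slice of $\X_\star$
has rank below $r$, the model is over-parameterized, and plain gradient descent
may converge only sublinearly \cite{chen}.

For this setting Liu et al.\ \cite{liu} introduced Alternating Preconditioned
Gradient Descent (APGD). Its $t$-th iteration consists of the two half-steps
\begin{equation}
\begin{aligned}
\L&\leftarrow\L-\eta\nabla f(\X)*\R*(\R^\top*\R+\lambda_t\I)^{-1},\\
\R&\leftarrow\R-\eta\nabla f(\X)^\top*\L*(\L^\top*\L+\lambda_t\I)^{-1},
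\end{aligned}
\label{eq:apgd}
\end{equation}
where $\X=\L*\R^\top$ is the current product. After each half-step the factors
are \emph{rebalanced}: they are replaced by a pair that has the same product
and satisfies $\L^\top*\L=\R^\top*\R$.

The main result of \cite{liu}, its Theorem~2, asserts local linear convergence
at a rate that does not involve the condition number $\kappa$ of $\X_\star$.
The argument passes through a symmetric lifting, a Hessian inequality, bounds
on principal angles and an induction over singular values. It also uses two
claims that turn out to be false: that each half-step contracts the loss, and
that the iterates stay in the initial ball. We therefore ask: \textbf{how much
of the theorem is true, and does that part have an elementary proof?}

Our approach is to examine both half-steps at the point between them, and to
compare the loss at that point with the loss at a single point near $\X_\star$.

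\subsection{Our contributions}
\begin{itemize}
\item We prove the contraction claimed in \cite{liu} for every iteration that
starts in the ball used there, for all $L/\mu$ and $\kappa$, and with a better
rate. Linear convergence follows as listed in Table~\ref{table:1}
(Theorem~\ref{thm:main}). The proof uses the SVD, Weyl's inequality and the two
inequalities assumed of $f$.
\item We show that \cite[Theorem~2]{liu} cannot be proved as printed. Its
distance bound has the prefactor $\mu/L$, which fails at $t=0$ if $\mu<L$ and
should read $L/\mu$. More seriously, its radius does not guarantee convergence
when $L/\mu$ is large (Theorem~\ref{thm:counter}).
\item We deduce the two applications, \cite[Theorems~3 and~4]{liu}, without any
change to their radius, step size or damping.
\end{itemize}

\begin{table}[t]
\caption{Guarantees for APGD, with $K=L/\mu$ and $\gamma=\eta-L\eta^2/2$.
Radii are in units of $\sigma/\sqrt{n_3}$.}
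\centering
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{cccc}
\hline
result & radius & factor & scope\\ \hline
\cite[Thm.~2]{liu} & $(1+4\kappa K)^{-1/2}$ & $(1-\frac{\gamma\mu}{6K})^2$
 & false for large $K$\\
Thm.~\ref{thm:main}(a) & $(4K)^{-1/2}$ & $1-\frac{\gamma\mu}{3}$
 & one iteration\\
Thm.~\ref{thm:main}(b) & $(2K)^{-1}$ & $1-\frac{\gamma\mu}{3}$
 & all iterations\\ \hline
\end{tabular}
\label{table:1}
\end{table}

\subsection{Related work}
\textbf{Preconditioned factorization methods}
ScaledGD \cite{tong} removes the dependence on $\kappa$ when the rank is known.
PrecGD \cite{precgd} adds damping to handle over-parameterized positive
semidefinite matrices. The gradient bound sought in \cite{liu} has the same
form as the one for PrecGD, whose theorem starts from a sublevel set, as our
Theorem~\ref{thm:main}(b) does. An undamped matrix version of APGD appears in
\cite{liumatrix}. D\'iaz et al.\ \cite{diaz} analyze a damped Gauss--Newton
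method through an alignment condition. We know of no argument for the iteration
\eqref{eq:apgd} other than that of \cite{liu}.

\textbf{Origins of the ingredients}
The idea of discarding singular directions that are small compared with the
error comes from \cite{precgd,diaz}. Lemma~\ref{lem:normal} adapts the estimate
of Wei et al.\ \cite{wei} that the error has a quadratically small component
normal to the fixed-rank manifold. Measuring progress over a full cycle is
standard for block coordinate descent \cite{beck}, and Lemma~\ref{lem:descent}
follows the textbook proof of co-coercivity \cite[Theorem~2.1.5]{nesterov}. Our
counterexample is motivated by two known phenomena: ill-conditioned losses can
have spurious critical points near the target \cite{zhangzhang}, and curves
that are only approximately self-contracted can be very long
\cite{daniilidis}. None of these results is invoked in our proofs.

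\section{Notations and preliminaries}
\label{sec:notations}
We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and spectral norms,
$X^\dagger$ for the pseudo-inverse, $|X|=(X^\top X)^{1/2}$ and
$a_+=\max\{a,0\}$. The tubal-rank of a tensor is the largest rank of a frontal
slice after a Fourier transform along the third mode. It is subadditive, and
multiplying by another tensor cannot increase it.

We represent a tensor $\X$ by its real block circulant matrix
$X=\mathtt{bcirc}(\X)\in\mathbb{R}^{n_1n_3\times n_2n_3}$. This turns t-products
and transposes into matrix products and transposes, and
$\|X\|_F^2=n_3\|\X\|_F^2$. The singular values of $X$ are those of all the
Fourier slices taken together \cite{kilmer}. In particular, $\rank X\le rn_3$
if the tubal-rank is at most $r$. Any function of $|X|$ is a polynomial in
$X^\top X$, and so is again block circulant.

\section{Main results}
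\subsection{Problem formulation and assumptions}
Let $\X_\star\ne0$ be a minimizer of $f$, so that $\nabla f(\X_\star)=0$, and
let its tubal-rank be at most $r$. Denote by $\sigma$ the smallest nonzero
singular value of $X_\star$, and put
\begin{gather*}
\kappa=\|X_\star\|/\sigma,\qquad d=rn_3-\rank X_\star,\\
\gamma=\eta-L\eta^2/2,\qquad \Delta_t=f(\X_t)-f(\X_\star).
\end{gather*}
The excess rank $d$ is written $s_r^m-s_{r_\star}^m$ in \cite{liu}. Both
assumptions below are taken from that paper.

\begin{assumption}[\textbf{Loss}]
\label{as:loss}
The function $f$ is differentiable, $0<\mu\le L$, and all $\X,\Y$ of tubal-rank
at most $2r$ satisfy
\begin{equation}
\begin{aligned}
\tfrac{\mu}{2}\|\Y-\X\|_F^2
&\le f(\Y)-f(\X)-\langle\nabla f(\X),\Y-\X\rangle\\
&\le\tfrac{L}{2}\|\Y-\X\|_F^2 .
\end{aligned}
\label{eq:rsc}
\end{equation}
\end{assumption}

\begin{assumption}[\textbf{Algorithm}]
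\label{as:alg}
The initial factors are balanced, $0<\eta\le1/L$, and
$0\le\lambda_t\le c_1^{-1}\sqrt{2\Delta_t/L}$, where
\begin{equation*}
c_1=\frac{1}{\sqrt5-1}+\frac{\sqrt{2d}\,(L+\mu)}{\sqrt{\mu Ln_3}}.
\end{equation*}
If $\lambda_t=0$, the inverses in \eqref{eq:apgd} are read as pseudo-inverses.
\end{assumption}

Balance at every iterate is the standing convention of the proofs in
\cite{liu}. Theorem~2 of that paper claims $\Delta_t\le(1-q)^{2t}\Delta_0$ for
all $t$ whenever $\rank X_0=rn_3$ and $\|\X_0-\X_\star\|_F\le\rho\sigma$, where
\begin{equation*}
q=\frac{\gamma\mu^2}{6L},\qquad
\rho=\frac{1}{\sqrt{(1+4\kappa L/\mu)n_3}}.
\end{equation*}

\subsection{Main theorem}
\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:loss} and \ref{as:alg} hold.

(a) If $\|\X_t-\X_\star\|_F\le\frac{\sigma}{2}\sqrt{\mu/(Ln_3)}$, and in
particular if $\|\X_t-\X_\star\|_F\le\rho\sigma$, then
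\begin{equation*}
\Delta_{t+1}\le(1-\gamma\mu/3)\,\Delta_t\le(1-q)^2\Delta_t .
\end{equation*}

(b) If $\Delta_0\le\mu^2\sigma^2/(8Ln_3)$, then for all $t\ge0$
\begin{equation}
\begin{aligned}
\Delta_t&\le(1-\gamma\mu/3)^t\Delta_0,\\
\|\X_t-\X_\star\|_F^2&\le\tfrac{L}{\mu}(1-\gamma\mu/3)^t\|\X_0-\X_\star\|_F^2 .
\end{aligned}
\label{eq:linear}
\end{equation}
The hypothesis of (b) holds if $\|\X_0-\X_\star\|_F\le\mu\sigma/(2L\sqrt{n_3})$.
In particular, it holds if $\|\X_0-\X_\star\|_F\le\rho\sigma$ and
$L/\mu\le\max\{\kappa,6/5\}$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:proof}.
\end{IEEEproof}

The next theorem shows that the restriction on $L/\mu$ in the last sentence
cannot simply be deleted.

\begin{theorem}
\label{thm:counter}
Fix $\kappa\ge1$ and $c>0$. For every sufficiently large value of $L/\mu$ there
is an instance with $n_3=1$ and condition number $\kappa$ in which Assumptions
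\ref{as:loss} and \ref{as:alg} hold, all $\lambda_t$ are positive,
$\rank X_0=r$ and
\begin{equation*}
\|X_0-X_\star\|_F\le c\,\sigma\sqrt{\mu/L},
\end{equation*}
but $X_t$ does not converge to $X_\star$.
\end{theorem}
\begin{IEEEproof}
See the Appendix, which is not needed for Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}[\textbf{Comparison with \cite{liu}}]
For $c=1/\sqrt{5\kappa}$ we have $c\sqrt{\mu/L}\le\rho$, so
Theorem~\ref{thm:counter} refutes the original statement. By
Theorem~\ref{thm:main}(b), that statement becomes true for all $L$, $\mu$ and
$\kappa$ if the prefactor is corrected and $\kappa$ is replaced in $\rho$ by
$\max\{\kappa,L/\mu\}$. The condition $\rank X_0=rn_3$ is not needed. With
$\eta=1/L$, the loss contracts by $1-\mu/(6L)$ per iteration, against
$(1-\mu^2/(12L^2))^2$ in \cite{liu}.
\end{remark}

\begin{remark}[\textbf{What is not settled}]
We do not decide whether the radius $\rho\sigma$ suffices when $L/\mu$ lies
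between $\max\{\kappa,6/5\}$ and the very large threshold of
Theorem~\ref{thm:counter}. The counterexample also uses a small step size and a
damping parameter that increases for a while. Assumption~\ref{as:alg} permits
both, but particular schedules may behave better.
\end{remark}

\subsection{Why one half-step is not enough}
Let $n_3=r=1$, $X_\star=e_1e_1^\top$ and $f(X)=\frac12\|X-X_\star\|_F^2$. Take
$X=X_\star vv^\top$, where $v\ne e_1$ is a unit vector close to $e_1$. The right
factor of $X$ is a multiple of $v$, and $\nabla f(X)v=0$. So the first half-step
does not move, although $X\ne X_\star$. Hence the one-sided gradient bound of
\cite[Lemma~6]{liu} fails arbitrarily near the target, and the two half-steps
have to be analyzed together.

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}
On block circulant matrices, define $F(X)=n_3[f(\X)-f(\X_\star)]$. Its gradient
in this space is $\mathtt{bcirc}(\nabla f(\X))$, and it satisfies \eqref{eq:rsc}
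with the same constants. In particular, for tubal-rank at most $2r$,
\begin{equation}
\tfrac{\mu}{2}\|X-X_\star\|_F^2\le F(X)\le\tfrac{L}{2}\|X-X_\star\|_F^2 .
\label{eq:growth}
\end{equation}
Fix $t$ and write $\lambda=\lambda_t$. Let $X,X',X''$ be the iterates at times
$t,t+\frac12,t+1$, and set
\begin{gather*}
G=\nabla F(X),\qquad G'=\nabla F(X'),\\
E=X-X_\star,\qquad E'=X'-X_\star .
\end{gather*}
If $X=\mathbf{L}\mathbf{R}^\top$ is balanced, then
$X^\top X=(\mathbf{R}\mathbf{R}^\top)^2$. Thus $\mathbf{R}\mathbf{R}^\top=|X|$,
and likewise $\mathbf{L}\mathbf{L}^\top=|X^\top|$. With $\psi(s)=s/(s+\lambda)$
and $\psi(0)=0$, the iteration \eqref{eq:apgd} therefore reads
\begin{equation}
\begin{aligned}
X'&=X-\eta GQ,& Q&=\psi(|X|),\\
X''&=X'-\eta PG',& P&=\psi(|X'^\top|),
\end{aligned}
\label{eq:rec}
\end{equation}
where $0\preceq P,Q\preceq I$.

First we bound the progress of both half-steps in terms of the same gradient
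$G'$.

\begin{lemma}
\label{lem:descent}
The decrements $p=F(X)-F(X')$ and $p'=F(X')-F(X'')$ satisfy
\begin{equation*}
p\ge\eta\|G'Q^{1/2}\|_F^2,\qquad p'\ge\gamma\|P^{1/2}G'\|_F^2 .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The second bound follows from smoothness at $X'$ and $P^2\preceq P$. For the
first, put $g=GQ^{1/2}$, $g'=G'Q^{1/2}$ and
\begin{equation*}
W=X'+\eta G'Q=X-\eta(g-g')Q^{1/2},
\end{equation*}
which has tubal-rank at most $r$. Convexity at $X'$, smoothness at $X$ and
$L\eta\le1$ give
\begin{align*}
F(X')+\eta\|g'\|_F^2&\le F(W)\\
&\le F(X)-\eta\langle g,g-g'\rangle+\tfrac{\eta}{2}\|g-g'\|_F^2\\
&=F(X)-\tfrac{\eta}{2}\|g\|_F^2+\tfrac{\eta}{2}\|g'\|_F^2 .
\end{align*}
So $2p\ge\eta\|g\|_F^2+\eta\|g'\|_F^2$. Convexity at $X$ gives
$\eta\|g\|_F^2\ge p$, and the claim follows.
\end{IEEEproof}

Let $A$ and $B$ be the spectral projectors of $|X'^\top|$ and $|X|$,
respectively, for the eigenvalues in $[0,\lambda/2]$. Since $\psi(s)\ge1/3$ for
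$s>\lambda/2$,
\begin{equation}
I-A\preceq3P,\qquad I-B\preceq3Q .
\label{eq:three}
\end{equation}
Thus $AE'B$ is the only part of the error on which both half-steps may act
weakly. Next we show that it is small.

\begin{lemma}
\label{lem:normal}
If $\|E\|_F\le\frac{\sigma}{2}\sqrt{\mu/L}$, then
\begin{equation*}
\tfrac{L}{2}\|AE'B\|_F^2\le\tfrac14\,[F(X)+F(X')].
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Put $\delta=\sqrt{2F(X)/L}$ and $\delta'=\sqrt{2F(X')/L}$. By
Lemma~\ref{lem:descent} and \eqref{eq:growth}, $\delta'\le\delta\le\|E\|_F$ and
$\|E'\|_F\le\sqrt{L/\mu}\,\delta'$. Hence
\begin{equation}
\|E\|_F,\ \|E'\|_F\le\sigma/2,\qquad \|E\|_F\|E'\|_F\le\sigma\delta'/2 .
\label{eq:small}
\end{equation}
As $L+\mu\ge2\sqrt{\mu L}$, Assumption~\ref{as:alg} gives
$\lambda\le\delta/(\frac45+\sqrt{8d})$, and in particular $\lambda<\sigma$.

By Weyl's inequality, each of $X$ and $X'$ has at least $\rank X_\star$ singular
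values that are at least $\sigma/2$. So each has at most $d$ singular values in
$(0,\lambda/2]$. If $d=0$, then $AX'=XB=0$. If $d\ge1$, then
$\|AX'\|_F\le\lambda\sqrt d/2$ and $\|XB\|\le\lambda/2$, so
\begin{equation*}
\|AX'\|_F+\tfrac12\|XB\|
\le\frac{\sqrt d+\frac12}{2(\sqrt{8d}+\frac45)}\,\delta\le0.207\,\delta,
\end{equation*}
because the fraction decreases with $d$. Now multiply the identity
\begin{equation*}
E'=X'(I-X_\star^\dagger X_\star)+E'X_\star^\dagger X-E'X_\star^\dagger E
\end{equation*}
by $A$ on the left and $B$ on the right. Using $\|X_\star^\dagger\|=1/\sigma$
and \eqref{eq:small}, we obtain for every $d$
\begin{align*}
\|AE'B\|_F&\le\|AX'\|_F+\tfrac12\|XB\|+\tfrac12\delta'\\
&\le0.207\,\delta+\tfrac12\delta' .
\end{align*}
Since $\delta'\le\delta$ and $0.207^2+0.207<\frac14$, squaring gives
$\|AE'B\|_F^2\le\frac14(\delta^2+\delta'^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
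(a) The hypothesis is that of Lemma~\ref{lem:normal}. The map
\begin{equation*}
\Pi(Z)=Z-AZB=(I-A)Z+AZ(I-B)
\end{equation*}
is an orthogonal projection. Consider the point
\begin{equation*}
Y=X'-\Pi(E')=X_\star+AE'B .
\end{equation*}
The matrices $I-A$ and $I-B$ are polynomials without constant term in
$X'X'^\top$ and $X^\top X$, respectively. So $X'-(I-A)E'$ and $AE'(I-B)$ have
tubal-rank at most $r$, and $Y$ has tubal-rank at most $2r$. By
Lemma~\ref{lem:normal}, \eqref{eq:growth} and strong convexity at $X'$,
\begin{align*}
&\tfrac14[F(X)+F(X')]\ge F(Y)\\
&\qquad\ge F(X')-\langle\Pi(G'),\Pi(E')\rangle+\tfrac{\mu}{2}\|\Pi(E')\|_F^2\\
&\qquad\ge F(X')-\tfrac{1}{2\mu}\|\Pi(G')\|_F^2 .
\end{align*}
By \eqref{eq:three} and Lemma~\ref{lem:descent},
\begin{align*}
\|\Pi(G')\|_F^2&\le\|G'(I-B)\|_F^2+\|(I-A)G'\|_F^2\\
&\le3p/\eta+3p'/\gamma .
\end{align*}
Combining the two displays and substituting $F(X')=F(X)-p$ gives
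\begin{equation*}
\frac{\mu}{3}F(X)\le\Big(\frac1\eta+\frac\mu2\Big)p+\frac{p'}{\gamma}
\le\frac{F(X)-F(X'')}{\gamma}.
\end{equation*}
The last step uses
$\gamma(\frac1\eta+\frac\mu2)\le(1-\frac{L\eta}{2})(1+\frac{L\eta}{2})\le1$.
This proves (a), because $1-\gamma\mu/3\le1-2q\le(1-q)^2$.

(b) By Lemma~\ref{lem:descent} the loss never increases. So \eqref{eq:growth}
gives $\|\X_t-\X_\star\|_F^2\le2\Delta_0/\mu\le\mu\sigma^2/(4Ln_3)$, and (a)
applies at every $t$. The distance bound and the first sufficient condition
follow from \eqref{eq:growth}. Finally, with $K=L/\mu$, the inequality
$\rho\le\mu/(2L\sqrt{n_3})$ is equivalent to $4K^2\le1+4\kappa K$. This holds if
$K\le\kappa$ or $K\le6/5$.
\end{IEEEproof}

\begin{remark}
\label{rem:diff}
The proof applies \eqref{eq:rsc} only to pairs whose difference also has
tubal-rank at most $2r$.
\end{remark}

\section{Analysis of stylized applications}
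\subsection{Low-tubal-rank tensor factorization}
For $f(\X)=\frac12\|\X-\X_\star\|_F^2$ we have $L=\mu=1$. In this case
Theorem~\ref{thm:main}(b) reads as follows, and it contains
\cite[Theorem~3]{liu}.

\begin{corollary}
If Assumption~\ref{as:alg} holds and
$\|\X_0-\X_\star\|_F\le\sigma/(2\sqrt{n_3})$, then
\begin{equation*}
\|\X_t-\X_\star\|_F^2\le\big[1-\tfrac{\eta}{3}(1-\tfrac{\eta}{2})\big]^t
\|\X_0-\X_\star\|_F^2 .
\end{equation*}
\end{corollary}

\subsection{Low-tubal-rank tensor recovery}
Let $f(\X)=\frac12\|\M(\X-\X_\star)\|_2^2$, where the linear map $\M$ satisfies
\begin{equation}
\big|\,\|\M(\X)\|_2^2-\|\X\|_F^2\,\big|\le\delta_{2r}\|\X\|_F^2
\label{eq:rip}
\end{equation}
whenever $\X$ has tubal-rank at most $2r$. Let $\X_0$ be the truncated t-SVD of
$\W=\M^*\M(\X_\star)$, which is a best approximation of $\W$ of tubal-rank at
most $r$ \cite{kilmer}.

\begin{corollary}
Suppose that $\delta_{2r}\le[8r\kappa^2n_3(1+12\kappa)]^{-1/2}$ and that
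Assumption~\ref{as:alg} holds with $L=1+\delta_{2r}$ and $\mu=1-\delta_{2r}$.
Then \eqref{eq:linear} holds for all $t$.
\end{corollary}
\begin{IEEEproof}
By Remark~\ref{rem:diff}, condition \eqref{eq:rip} supplies every instance of
\eqref{eq:rsc} that we used. Put $\E_0=\X_0-\X_\star$. Expand
$\|\X_0-\W\|_F^2\le\|\X_\star-\W\|_F^2$, and polarize \eqref{eq:rip} on the span
of $\X_0$ and $\X_\star$. This gives
\begin{equation*}
\|\E_0\|_F^2\le2\langle\E_0,\W-\X_\star\rangle
\le2\delta_{2r}\|\E_0\|_F\|\X_\star\|_F .
\end{equation*}
Since $\|\X_\star\|_F\le\sqrt r\,\kappa\sigma$, we get
$\|\E_0\|_F\le\sigma/\sqrt{26n_3}$. This is less than $\mu\sigma/(2L\sqrt{n_3})$
because $\delta_{2r}<1/10$, so Theorem~\ref{thm:main}(b) applies.
\end{IEEEproof}

This contains \cite[Theorem~4]{liu}, whose contraction factor is
$(1-\gamma\mu/6)^2$.

\section{Conclusion}
The local contraction of APGD follows from two descent inequalities at the
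intermediate iterate and one comparison point. It holds on the whole ball
proposed in \cite{liu}, with a rate linear in $\mu/L$. Convergence also requires
the iterates to stay where this contraction holds. A sublevel-set hypothesis
ensures this, while the original radius in general does not. For fixed $\kappa$
and $n_3=1$, the largest radius that always suffices is at least
$\sigma\mu/(2L)$ and is $o(\sigma\sqrt{\mu/L})$ as $L/\mu\to\infty$. Its exact
order remains open.

\appendix
We prove Theorem~\ref{thm:counter} in two parts.
\begin{itemize}
\item Part A constructs a gradient flow, with coordinate speeds switched within
$[1,2]$, that ends exponentially far from a minimizer.
\item Part B makes APGD follow this flow, with the damping parameter as the
switch, and then traps it at the far end.
\end{itemize}

\subsection{A flow that moves away from a minimizer}
Fix an integer $m\ge2$. Put $\Gamma=2^{m+1}(m+4)$, $\beta=\sqrt{6/5}$ and
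\begin{equation*}
\phi(a,b)=\int_0^\Gamma(a-sb)_+^2\,s^7\,ds .
\end{equation*}
The function $\phi$ is nonincreasing in $b$, and
\begin{equation}
\phi(a,b)=\frac{a_+^{10}}{360\,b^8}\qquad\text{if } b>0,\ a<\Gamma b .
\label{eq:phi}
\end{equation}
For $u=(x,z)\in\mathbb{R}^m\times\mathbb{R}$ and weights $w_j\ge0$, let
\begin{equation*}
h(u)=\sum_{j<m}w_j\phi(x_j,x_{j+1})+w_m(x_m-z)_+^2+w_{m+1}\|x\|_2^2 .
\end{equation*}
This function is nonnegative, convex and positively homogeneous of degree two,
and its gradient is Lipschitz.

Given times $0=T_0<\dots<T_{m+1}=T$, call $[T_{k-1},T_k)$ \emph{stage $k$}, and
set $\ell(\tau)=4\cdot16^k$ on it. With $\theta_j=16^j/(16^j+\ell)$, consider the
flow
\begin{equation}
\dot x_j=-(1+\theta_j)\,\partial_jh,\qquad \dot z=-2\,\partial_zh,
\label{eq:flow}
\end{equation}
started at $u(0)=(1,\dots,1,2)$. Along it, $z$ never decreases.

\begin{lemma}
\label{lem:flow}
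There are positive weights and times for which $\nabla h$ is
$\frac14$-Lipschitz, $z(T)>\beta^{m-1}/2$ and $h(u(T))<w_{m+1}$.
\end{lemma}
\begin{IEEEproof}
Within a stage, \eqref{eq:flow} has the form $\dot u_i=-D_i\partial_ih$ with
constants $D_i\in[1,2]$. So $h$ is nonincreasing, and by homogeneity
$\frac{d}{d\tau}\sum_iu_i^2/D_i=-4h$. This has two consequences, whatever the
weights. First, $\|u\|_2^2$ at most doubles in each stage, so $\|u\|_2<\Gamma$
throughout. Second, $h\to0$ if a stage is continued forever.

We choose $w_1,T_1,w_2,T_2,\dots$ in this order, treating weights not yet chosen
as zero. The solution on $[0,T_{k-1}]$ depends continuously on $w_k$. Hence a
strict inequality already obtained at time $T_{k-1}$ survives if $w_k>0$ is small
enough. We always choose $w_k$ in this way, and also small enough for the
Lipschitz bound.

\emph{Stage $k<m$.} Suppose that $x_k(T_{k-1})\ge\beta^{k-1}$, which is true for
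$k=1$. The later weights vanish, so $x_{k+1}$ never decreases. Thus
$x_{k+1}\ge1$, and \eqref{eq:phi} applies to $\phi=\phi(x_k,x_{k+1})$. In this
stage $D_k=6/5$ and $D_{k+1}=9/5$. The term with weight $w_{k-1}$, if present,
can only increase $x_k$. Therefore
\begin{equation*}
\frac{d}{d\tau}\Big[x_{k+1}^2+\tfrac65(x_k)_+^2\Big]
\ge2w_k\phi\,\big(\tfrac95\cdot8-\tfrac65\cdot\tfrac65\cdot10\big)=0 .
\end{equation*}
The bracket starts at a value of at least $1+\beta^{2k}$, and $h\to0$ forces
$(x_k)_+\to0$. So $x_{k+1}(T_k)>\beta^k$ for a large enough $T_k$.

\emph{Stage $m$.} Since $D_m\le2$, the sum $x_m+z$ is nondecreasing. It starts
at a value of at least $\beta^{m-1}+2$, and $(x_m-z)_+\to0$. So
$z(T_m)>\beta^{m-1}/2$ for a large enough $T_m$.

\emph{Stage $m+1$.} Here $z$ is nondecreasing and $h\to0$, so any large enough
$T$ works.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:counter}}
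\begin{IEEEproof}
Put $\mu_0=2(m+3)/c^2$, and choose $m$ so large that
$\beta^{2(m-1)}/4>1024\mu_0$. Take $h$ and $T$ from Lemma~\ref{lem:flow}, and let
$M=z(T)$. Then $M\ge2$ and
\begin{equation}
M^2>1024\mu_0 .
\label{eq:M}
\end{equation}
These data are now fixed. All asymptotic notation refers to a parameter
$\epsilon\to0$.

\emph{Step 1: the instance.} For a square matrix $X$ of order $2m+3$, let
$Z,Y_1,\dots,Y_m$ be its first $m+1$ diagonal blocks of size $2\times2$. Define
$u(X)=(x,z)$ and $\omega(Z)$ by
\begin{gather*}
x_j=(Y_j)_{12}/\epsilon,\qquad z=(Z_{12}+Z_{21})/\epsilon,\\
\omega(Z)=\tfrac14M\epsilon\,(Z_{12}+Z_{21})-Z_{22}.
\end{gather*}
Let $J=\diag(1,0)$ and $X_\star=\diag(J,\dots,J,\kappa)$, so that $\sigma=1$. Put
$L=2$, $\mu=\mu_0\epsilon^2$ and
\begin{equation*}
f(X)=\epsilon^2h(u(X))+\tfrac12\omega(Z)^2+\tfrac{\mu}{2}\|X-X_\star\|_F^2 .
\end{equation*}
The three terms are convex and nonnegative, and they vanish at $X_\star$. Their
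gradients are Lipschitz with constants $\frac12$, $1+o(1)$ and $o(1)$. So for
small $\epsilon$, \eqref{eq:rsc} holds for all pairs of matrices. As $\epsilon$
varies, $L/\mu$ takes every sufficiently large value.

Start from balanced factors of $X_0=\diag(Z,Y_1,\dots,Y_m,\kappa)$, where
\begin{equation*}
Z=\begin{bmatrix}1&\epsilon\\ \epsilon&\epsilon^2\end{bmatrix},\qquad
Y_j=\begin{bmatrix}1&\epsilon\\0&16^j\epsilon^4\end{bmatrix}.
\end{equation*}
This matrix has rank $r=2m+2$, and
\begin{equation*}
\|X_0-X_\star\|_F^2\le(m+3)\epsilon^2=c^2\mu/L .
\end{equation*}
Take $\eta=\epsilon$, and $\lambda_t=\epsilon^4\ell(t\epsilon)$ for
$t<t_1=\lfloor T/\epsilon\rfloor$. From time $t_1$ on, use any positive damping
allowed by Assumption~\ref{as:alg}.

The gradient at a block diagonal matrix is block diagonal, so \eqref{eq:rec}
acts block by block. The last entry stays equal to $\kappa$. The block $Z$ has
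rank at most one along the whole segment traced by each half-step, because its
row space or its column space cannot grow.

\emph{Step 2: APGD follows the flow.} Consider the iterates and half-iterates up
to time $t_1$, for as long as the following two conditions hold:
\begin{itemize}
\item[(i)] $\|X-X_\star\|_F\le2\Gamma\epsilon$;
\item[(ii)] the second row of each $Y_j$ is within $\epsilon^{9/2}$ of
$(0,16^j\epsilon^4)$.
\end{itemize}
The estimates below are uniform under these conditions.

Since $Z_{22}=Z_{12}Z_{21}/Z_{11}$, we have $\omega(Z)=O(\epsilon^2)$. With
$S=e_1e_2^\top+e_2e_1^\top$, the blocks of the gradient are
\begin{align*}
G_Z&=\epsilon\,\partial_zh\,S+O(\epsilon^2),\\
G_{Y_j}&=\epsilon\,\partial_jh\,e_1e_2^\top+\mu(Y_j-J).
\end{align*}
For the block $Z$, both $P$ and $Q$ equal $J+o(1)$. The block $Y_j$ has singular
vectors $\pm e_i+O(\epsilon)$. Its larger singular value is $1+O(\epsilon)$, and
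its determinant shows that the smaller one is $(16^j+o(1))\epsilon^4$. So for
this block both $P$ and $Q$ equal $\diag(1,\theta_j)+o(1)$.

A half-step changes $u$ by $O(\epsilon)$. Adding the two half-steps, we find that
one iteration changes
\begin{align*}
Z/\epsilon\quad&\text{by}\quad-\epsilon\,\partial_zh\,S+o(\epsilon),\\
Y_j/\epsilon\quad&\text{by}\quad
-\epsilon(1+\theta_j)\,\partial_jh\,e_1e_2^\top+o(\epsilon).
\end{align*}
This is Euler's method for \eqref{eq:flow}, with step $\epsilon$ and an error
$o(\epsilon)$ per step. The vector field is Lipschitz in $u$ and has finitely many
jumps in time. By the discrete Gronwall inequality, uniformly in
$\tau=t\epsilon$,
\begin{equation}
\begin{aligned}
Z&=J+\tfrac12\epsilon z(\tau)S+o(\epsilon),\\
Y_j&=J+\epsilon x_j(\tau)e_1e_2^\top+o(\epsilon).
\end{aligned}
\label{eq:track}
\end{equation}
As $\|u(\tau)\|_2<\Gamma$, condition (i) cannot be the first to fail.

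Neither can (ii). The second row of $Y_j$ is $O(\epsilon^4)$, and hence so is the
second entry of its leading left singular vector. This gives
$P_{21}=O(\epsilon^4)$. The two rows of $G_{Y_j}$ are $O(\epsilon)$ and
$O(\epsilon^6)$. So a half-step changes the second row of $Y_j$ by
$O(\epsilon^6)$, and the total change up to time $t_1$ is $O(\epsilon^5)$.

Thus \eqref{eq:track} holds up to time $t_1$. Since $z(\tau)\ge2$, it gives
$\Delta_t\ge\mu\epsilon^2/2$. Also $c_1=O(1/\epsilon)$. So the damping bound in
Assumption~\ref{as:alg} is at least a constant times $\epsilon^3$, and our choice
$\lambda_t=O(\epsilon^4)$ satisfies it.

\emph{Step 3: APGD is trapped.} On block diagonal matrices with last entry
$\kappa$, write
\begin{equation*}
f=f_1(Y_1,\dots,Y_m)+f_2(Z)+\epsilon^2w_m(x_m-z)_+^2,
\end{equation*}
where $f_2=\frac12\omega^2+\frac{\mu}{2}\|Z-J\|_F^2$. At time $t_1$,
\eqref{eq:track} gives $\omega=o(\epsilon^2)$ and
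$f_2=(\frac14\mu_0M^2+o(1))\epsilon^4$. Together with Lemma~\ref{lem:flow}, this
shows that at time $t_1$
\begin{equation}
f_1<w_{m+1}\epsilon^2,\qquad f_2\le\tfrac12\mu_0M^2\epsilon^4,\qquad z>M/2 .
\label{eq:trap}
\end{equation}

We claim that every later half-step preserves \eqref{eq:trap}. The first
inequality gives $\|x\|_2<1\le M/2<z$, so the coupling term has zero gradient.
The half-step is therefore a step of the form \eqref{eq:rec} for $f_1$ and for
$f_2$ separately. Both functions are $L$-smooth and $\eta\le1/L$, so neither
exceeds its starting value anywhere on the segment traced by the half-step.

Suppose that $z=M/2$ at some point of this segment. There the bound on $f_2$
gives $\|Z-J\|_F\le M\epsilon$, so $Z_{11}\ge2/3$ for small $\epsilon$. Since $Z$
has rank one and $Z_{12}+Z_{21}=M\epsilon/2$,
\begin{equation*}
Z_{22}=\frac{Z_{12}Z_{21}}{Z_{11}}\le\frac32\Big(\frac{M\epsilon}{4}\Big)^2 .
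\end{equation*}
Then $\omega\ge(\frac18-\frac3{32})M^2\epsilon^2$, and so
$f_2\ge M^4\epsilon^4/2048$. By \eqref{eq:M} this exceeds
$\frac12\mu_0M^2\epsilon^4$, a contradiction. The claim follows.

Hence $Z_{12}+Z_{21}>M\epsilon/2$ for all $t\ge t_1$. This sum is zero at
$X_\star$, so $X_t$ does not converge to $X_\star$.
\end{IEEEproof}

\end{document}
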